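# Soft Q-Learning Learns Policies at the Minimax Rate, Down to a Critical Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples tabular soft Q-learning with a constant step size needs for its last policy to be $\varepsilon$-optimal in an entropy regularized Markov decision problem. Let $H$ be the effective horizon and $\beta$ the inverse temperature. The number of samples per state-action pair is $\beta H^3/\varepsilon$ when $\beta\varepsilon\le1$, is $\beta^2H^3$ when $1\le\beta\varepsilon\le H$, and is $H^5/\varepsilon^2$ beyond that. The first expression is the minimax rate, which the unmodified algorithm therefore attains without a model, averaging or variance reduction. The second does not depend on $\varepsilon$ and reflects a transition: with step size $\alpha$, the worst-case policy loss jumps by a factor of order $H$ as the temperature falls through $H\sqrt\alpha$. We also obtain the sharp orders of the bias and the fluctuations of the iterates. The proofs use linear comparison systems for exponential moments and a dissipation inequality for the error system.

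## I. INTRODUCTION

Soft Q-learning [2], [3] replaces the maximum in Q-learning by the log-sum-exp (LSE) operator and returns the softmax policy of its table. Jeong and Lee [1] gave a finite-time analysis of the tabular algorithm by enclosing its iterates between two comparison systems. Their bound concerns the distance to the *unregularized* optimal Q-function. It grows polynomially with the size of the table and does not vanish with the step size, and they ask for tighter bounds. A more basic question lies behind that request: how quickly does the algorithm solve the regularized problem, and what is gained by smoothing the maximum?

We answer this question in the sampling model of [1]. Let $H=1/(1-\gamma)$, and let $d_{\min}$ be the smallest sampling probability of a state-action pair. The table gives the number of samples needed for accuracy $\varepsilon$, in units of $1/d_{\min}$ and up to logarithms. Every entry comes with a matching lower bound.

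| Range | Policy, best algorithm | Policy, soft Q-learning | Q-function, soft Q-learning |
|---|---|---|---|
| $\beta\varepsilon\le1$ | $\beta H^3/\varepsilon$ | $\beta H^3/\varepsilon$ | $H^3/\varepsilon^2$ |
| $1\le\beta\varepsilon\le H$ | $H^3/\varepsilon^2$ | $\beta^2H^3$ | $\beta H^3/\varepsilon$ |
| $\beta\varepsilon\ge H$ | $H^3/\varepsilon^2$ | $H^5/\varepsilon^2$ | $H^4/\varepsilon^2$ |

*Related works.* The switching system view of Q-learning is developed in [4], [5], and polynomial Lyapunov functions for its smooth variants appear in [6]. For estimating the unregularized Q-function, the minimax rate is $H^3/\varepsilon^2$ per pair [9]. Li et al. [8], improving on [7], showed that Q-learning has the rate $H^4/\varepsilon^2$, which is the last entry of the table at $\beta=\infty$. The steady state of constant step size Q-learning and the order of its bias in $\alpha$ are studied in [14], [15].

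With entropy regularization, [10] obtains an instance-optimal leading term for the Q-function error of averaged iterates, and [11] proves Gaussian approximations. Regularization is used in [13] to solve the unregularized problem by a batched method.

The closest work on policies is due to Liu [12]. It shows that the minimax rate for regularized problems is $H^3/(\varepsilon\max\{\varepsilon,1/\beta\})$ per pair, where earlier $1/\varepsilon$ guarantees scaled with $H^5$. That rate is attained there by estimating the transition model and solving it.

*Contribution.* The main result is that the last policy of plain soft Q-learning attains the rate of [12] when $\varepsilon\lesssim1/\beta$, and only then (Theorems 4.1 and 6.1). This does not follow from an optimal bound on the Q-function, because the usual conversion of such a bound into a policy guarantee loses a factor $H$. We bound the variation of the error across actions, summed along a whole trajectory, and show that it is no larger than the squared error of a single entry, up to logarithms.

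The second result locates the temperature at which this mechanism fails and measures the resulting jump (Proposition 6.1). The third shows that the iterates fluctuate around their mean only on the scale $H\sqrt\alpha$, even for ordinary Q-learning (Theorem 5.1). The excess error found in [8] is thus entirely bias.

## II. PRELIMINARIES

### A. Entropy Regularized Markov Decision Problem

Let $\mathcal S$ and $\mathcal A$ be finite, $\mathcal X=\mathcal S\times\mathcal A$, $n=|\mathcal X|$ and $m=|\mathcal A|\ge2$. The transition matrix is $P\in\mathbb R^{\mathcal X\times\mathcal S}$ and the reward is $r(x,s')$. With $\mathrm{Ent}$ the Shannon entropy, the value of a policy $\pi$ is
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r_t+\beta^{-1}\mathrm{Ent}(\pi(\cdot|s_t))\big)\,\Big|\,s_0=s\Big].$$
For $Q\in\mathbb R^{\mathcal X}$, define
$$V_Q(s)=\beta^{-1}\ln\sum_ae^{\beta Q(s,a)},\qquad \pi_Q(a|s)=e^{\beta(Q(s,a)-V_Q(s))}.$$
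For $\beta=\infty$, these are the maximum and a greedy policy with fixed tie-breaking.

Put $Y_Q=r(x,s')+\gamma V_Q(s')$. Let $TQ(x)$ and $\sigma_Q^2(x)$ be its mean and variance under $s'\sim P(\cdot|x)$. The operator $T$ is a $\gamma$-contraction [21]. We write $Q^*$ for its fixed point, which is the *regularized* optimum, and set $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$. The policy loss of a table is
$$\ell(Q)=\|V^*-V^{\pi_Q}\|.$$

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1_x$ is a basis vector. Inequalities and scalar functions act entrywise. For a policy $\pi$, let
$$(\Pi^\pi f)(s)=\sum_a\pi(a|s)f(s,a),\quad R_\pi=(I-\gamma P\Pi^\pi)^{-1},\quad G_\pi=(I-\gamma\Pi^\pi P)^{-1}.$$
Both inverses are nonnegative with row sums $H$.

The map $Q\mapsto V_Q$ is monotone, $1$-Lipschitz, convex and nonincreasing in $\beta$. We use the standard relations
$$\max_aQ(s,a)\le V_Q(s)\le\max_aQ(s,a)+\beta^{-1}\ln m,\tag{1}$$
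$$V_{Q'}\ge V_Q+\Pi^{\pi_Q}(Q'-Q),\tag{2}$$
$$V^*-V^\pi=\beta^{-1}G_\pi\,\mathrm{KL}_\pi\qquad(\beta<\infty),\tag{3}$$
where $\mathrm{KL}_\pi(s)=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s))$.

### B. Soft Q-learning

As in the analysis of [1], the samples $(x_k,s_k')$ are i.i.d., with $x_k\sim d$ and $s_k'\sim P(\cdot|x_k)$. The update is
$$Q_{k+1}=Q_k+\alpha\delta_k\mathbf 1_{x_k},\qquad \delta_k=r(x_k,s_k')+\gamma V_{Q_k}(s_k')-Q_k(x_k).\tag{4}$$
Let $\mathcal F_k$ be generated by the samples before time $k$, and let $v_k(x)=\mathbb E[\delta_k^2\mid\mathcal F_k,x_k=x]$.

With $D=\mathrm{diag}(d)$, the subsystem matrices of [1], [4] are
$$A_\pi=I+\alpha D(\gamma P\Pi^\pi-I).$$
They are nonnegative and satisfy $\|A_\pi\|\le\rho:=1-\alpha d_{\min}/H$ and $\sum_{j\ge0}A_\pi^j\alpha D=R_\pi$.

### C. Assumptions and Definitions

**Assumption 2.1.** We have $\alpha\in(0,1)$, $\gamma\in[1/2,1)$, $|r|\le1$, $d_{\min}>0$ and $\beta\in[\ln m,\infty]$. The initial table is a fixed element of $\mathcal B=\{Q:\|Q\|\le2H\}$.

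The condition on $\beta$ says that the entropy bonus does not exceed the reward scale. By (1), $|Y_Q|\le2H$ on $\mathcal B$. Hence $Q^*$ and all iterates lie in $\mathcal B$, $|\delta_k|\le4H$, and $\ell\le3H$.

**Definition 2.1.** The noise level, bias level, logarithmic factor and settling time are
$$\eta=H\sqrt\alpha,\quad \mu=\min\{\beta\eta^2,\ \eta\sqrt{H\ln m}\},\quad L=\ln\frac{eH}{\alpha d_{\min}},\quad k_0=\Big\lceil\frac{10HL^2}{\alpha d_{\min}}\Big\rceil.$$

Note that $L\ge\max\{2,\ln 2n\}$, $\ln k_0\le CL$ and $e^{1-L}\le\alpha/H$. Here and below, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $[Z]_p=(\mathbb E|Z|^p)^{1/p}$.

The following lemmas are proved in the Appendix. The second is a form of the total variance bound of [9].

**Lemma 2.1.** Extend the samples to all $k\in\mathbb Z$. There is a stationary, $\mathcal F_k$-measurable solution $Q_k^\infty\in\mathcal B$ of (4). It is the limit of the runs started from any fixed table in the remote past, and
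$$\mathbb E\|Q_k-Q_k^\infty\|\le11H\exp\Big(-\frac{\alpha d_{\min}k}{2HL}\Big).$$
For $k\ge k_0$, the right side is at most $\alpha^2/H$.

We call $Q_k^\infty$ the steady state and write $\Delta_k=Q_k^\infty-Q^*$.

**Lemma 2.2.** Let $Q\in\mathcal B$, $F=3H-Q$, and let $\pi$ be any policy. Then
$$(3H-Y_Q)^2\le\gamma(\Pi^\pi F^2)(s')+48H,\tag{5}$$
$$R_\pi\sigma_Q^2\le48H^2+10H\,R_\pi|TQ-Q|.\tag{6}$$

## III. COMPARISON SYSTEMS FOR SOFT Q-LEARNING

The upper comparison system of [1] is hard to analyze because its matrix switches with the noise. For exponential moments of the error, this dependence disappears and both comparison systems have constant matrices.

### A. Lower and Upper Comparison Systems

For $\theta\ne0$, consider the risk-sensitive Bellman equation (cf. [16])
$$Q^\theta(x)=\theta^{-1}\ln\mathbb E_{s'\sim P(\cdot|x)}\,e^{\theta Y_{Q^\theta}}.$$
Its right side defines a $\gamma$-contraction of $\mathcal B$, so it has a unique solution there. Let $\pi^\theta=\pi_{Q^\theta}$.

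**Lemma 3.1.** For every $\theta\neq0$, we have $\|Q^\theta-Q^*\|\le96|\theta|H^2$.

The proof is in the Appendix. In the next proposition, $\lambda<0$ gives the lower comparison system and $\lambda\ge\beta$ gives the upper one.

**Proposition 3.1.** Let $\lambda<0$ or $\beta\le\lambda<\infty$, and put $\theta=\lambda\alpha/(1-\alpha)$. Then $M_k=\mathbb E\,e^{\lambda(Q_k-Q^\theta)}$ satisfies
$$M_{k+1}-1\le A_{\pi^\theta}(M_k-1).$$
The same holds for the steady state, and consequently $\mathbb E\,e^{\lambda(Q_k^\infty-Q^\theta)}\le1$.

*Proof.* Put $u_k=Q_k-Q^\theta$ and $\bar u_k=V_{Q_k}-V_{Q^\theta}$. First,
$$e^{\lambda\bar u_k}\le\Pi^{\pi^\theta}e^{\lambda u_k}.$$
For $\lambda<0$, this follows from (2) and Jensen's inequality. For $\lambda\ge\beta$, it follows from the identity $e^{\beta\bar u_k}=\Pi^{\pi^\theta}e^{\beta u_k}$ and the convexity of $t^{\lambda/\beta}$.

Suppose $x_k=x$, and let $\zeta=Y_{Q^\theta}-Q^\theta(x)$. Then
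$$\lambda u_{k+1}(x)=(1-\alpha)\big(\lambda u_k(x)+\theta\zeta\big)+\alpha\gamma\,\lambda\bar u_k(s_k')+\alpha(1-\gamma)\cdot0.$$
The three weights sum to one, and $e^{\theta\zeta}$ has conditional mean one. Convexity of the exponential therefore gives
$$M_{k+1}\le(I-\alpha D)M_k+\alpha D\big(\gamma P\Pi^{\pi^\theta}M_k+1-\gamma\big),$$
which is the stated recursion. In the steady state $M_k=M$ is constant, so $M-1\le A_{\pi^\theta}^j(M-1)\to0$. ∎

### B. Error of the Q-function

Let $\alpha\le1/2$. Proposition 3.1 and Lemma 3.1 give
$$\mathbb E\,e^{\lambda\Delta_k(x)}\le e^{192\lambda^2\eta^2}\qquad(\lambda<0\text{ or }\lambda\ge\beta).\tag{7}$$
Choosing $\lambda=\pm t/(384\eta^2)$ yields
$$\mathbb P(\pm\Delta_k(x)\ge t)\le e^{-t^2/(768\eta^2)}.\tag{8}$$
This holds for all $t>0$ with the minus sign, and for $t\ge384\beta\eta^2$ with the plus sign.

**Theorem 3.1.** For $k\ge k_0$,
$$\|\mathbb EQ_k-Q^*\|\le C\mu,\qquad \mathbb E\|Q_k-Q^*\|\le C(\eta\sqrt L+\mu).$$

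*Proof.* For $\alpha>1/2$ we have $\mu\ge cH$, and there is nothing to prove. Otherwise, by Lemma 2.1, it suffices to treat the steady state. Jensen's inequality in (7) gives $0\le\mathbb E\Delta_k\le192\beta\eta^2$. Together with (8) and a union bound, this proves both claims with $\beta\eta^2$ in place of $\mu$.

Let $\beta'=\sqrt{H\ln m}/\eta$. If $\beta'\ge\beta$, then $\mu=\beta\eta^2$. If $\beta'<\ln m$, then $\mu>H$ and the claims are trivial.

In the remaining case, run the algorithm with $\beta'$ on the same samples, and let $\Delta'_k$ be its steady-state error. Its iterates dominate the original ones by monotonicity. By (1), its fixed point exceeds $Q^*$ by at most $H\ln m/\beta'=\mu$. Hence $\Delta_k\le\Delta_k'+\mu$. Since $\beta'\eta^2=\mu$, the upper estimates follow from the first part. The lower estimates did not involve $\beta$. ∎

Adding $H\ln m/\beta$ turns this into a bound on the quantity studied in [1]. The steady-state error then depends on $n$ and $d_{\min}$ only through logarithms.

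## IV. FINITE-TIME ANALYSIS OF THE POLICY AT HIGH TEMPERATURE

In this section $\beta<\infty$, and $\Pi,A,R,G$ denote the matrices of $\pi^*$.

### A. Energy of the Error

For $f\in\mathbb R^{\mathcal X}$, define
$$\Gamma f=\Pi f^2-(\Pi f)^2,\qquad \mathcal N(f)=\max\{\|f\|,\ \|G\,\Gamma f\|^{1/2}\}.$$
Thus $\Gamma f(s)$ is the variance of $f(s,\cdot)$ under $\pi^*$, and the energy $G\,\Gamma f$ sums this variance along an optimal trajectory. The function $\mathcal N$ is a norm, and $\mathcal N(f)\le\sqrt H\|f\|$.

**Lemma 4.1.** If $\beta\mathcal N(Q-Q^*)\le1/4$, then $\ell(Q)\le12\beta\,\mathcal N(Q-Q^*)^2$.

The proof is in the Appendix. We will show that the error of soft Q-learning avoids the factor $\sqrt H$ between the two norms.

### B. Error System

Let $w_k=\delta_k\mathbf 1_{x_k}-\mathbb E[\delta_k\mathbf 1_{x_k}\mid\mathcal F_k]$. The steady-state error obeys
$$\Delta_{k+1}=A\Delta_k+\alpha w_k+\alpha Df_k,\qquad f_k=\gamma P\nu_k,\tag{9}$$
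where
$$\nu_k(s)=\beta^{-1}\ln\sum_a\pi^*(a|s)\,e^{\beta(\Delta_k(s,a)-\Pi\Delta_k(s))}\in[0,8H].$$
Without $f_k$, this is the analogue of the linear lower comparison system of [1]. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\nu_k\le\beta\,\Gamma\Delta_k\quad\text{whenever }\beta\|\Delta_k\|\le1/2.\tag{10}$$

The energy therefore feeds back into the system as a nonnegative input. The following dissipation inequality, proved in the Appendix, bounds the gain of this loop.

**Lemma 4.2.** Let $\psi:[0,1]\to[0,\infty)$ be convex with $\psi(0)=0$. Put $J_\psi u=\Pi\psi(u)-\psi(\Pi u)$ and $u_{jy}=A^j\mathbf 1_y$. Then, for every $f\ge0$,
$$\gamma RP\sum_{j\ge0}\sum_{y\in\mathcal X}\alpha d(y)f(y)\,J_\psi u_{jy}\le\psi(1)\,Rf.$$

**Proposition 4.1.** There is an absolute constant $c_1>0$ such that $\beta\eta L^2\le c_1$ implies
$$[\mathcal N(\Delta_k)^2]_L\le CL\eta^2.$$

*Proof.* Take $c_1\le1/2$. Then $\beta\eta\le1$ and $\eta L^2\le1$, so $\alpha HL^2\le1$. The constants below do not depend on $c_1$. By (8),
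$$[\|\Delta_k\|]_p\le C\eta\sqrt p\qquad(p\ge L).\tag{11}$$

Unroll (9) over $N=k_0$ steps to get $\Delta_N=A^N\Delta_0+g+b$, where
$$g=\sum_{j<N}\alpha A^jw_{N-1-j},\qquad b=\sum_{j<N}A^j\alpha Df_{N-1-j}.$$
We have $\|A^N\Delta_0\|\le4H\rho^N\le\alpha$ and $0\le b\le8H^2$. Define
$$\varphi(s)=[\Gamma\Delta_N(s)]_L,\qquad \Phi=\|\gamma RP\varphi\|<\infty.$$

*Step 1: the noise response $g$.* We use the Rosenthal–Burkholder inequality of Pinelis [17, Theorem 4.1]. If $\xi_j$ are martingale differences in a Hilbert space with $|\xi_j|\le M$, then for $p\ge1$,
$$\Big[\big|\textstyle\sum_j\xi_j\big|^2\Big]_p\le Cp^2M^2+Cp\Big[\textstyle\sum_j\mathbb E\big(|\xi_j|^2\mid\mathcal F_j\big)\Big]_p.$$

We have $v_k\le2\sigma_{Q^*}^2+8\|\Delta_k\|^2$. By (11), $[v_k]_p\le\bar v:=2\sigma^2_{Q^*}+C$ for $p\le L^2$. By (6), $R\bar v\le CH^2$.

Let $|\cdot|$ be any Euclidean seminorm dominated by $\|\cdot\|$. Since $\|w_k\|\le8H$ and centering reduces second moments, we obtain, for $1\le p\le L^2$,
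$$[|g|^2]_p\le Cp^2\alpha^2H^2+Cp\alpha\sum_{j,y}\alpha d(y)\bar v(y)|u_{jy}|^2.\tag{12}$$
Apply this with $|f|^2=\Gamma f(s)$ and $p=L$. Lemma 4.2 with $\psi(t)=t^2$, for which $J_\psi=\Gamma$, then gives
$$\gamma RP[\Gamma g]_L\le CL^2\alpha^2H^3+CL\alpha R\bar v\le CL\eta^2.\tag{13}$$

*Step 2: a good event.* Apply (12) with $|f|=|f(x)|$ and $p=L^2$. As $u_{jy}(x)^2\le u_{jy}(x)$, the sum in (12) is at most $R\bar v(x)$. Hence $[g(x)]_{2L^2}\le C\eta L$. Taking the maximum over $x$ costs a factor $n^{1/(2L^2)}\le e$.

By (11), the same moment bound holds for $\|\Delta_N\|$, and therefore for $\|b\|$. Markov's inequality provides an absolute $C_1\ge8$ such that, with $\varepsilon_0=C_1\eta L$, the event
$$\Omega_0=\{\|\Delta_N\|\le\varepsilon_0,\ \|b\|\le\varepsilon_0\}$$
satisfies $\mathbb P(\Omega_0^c)\le e^{-3L^2}$. Choose $c_1$ so that $\beta\varepsilon_0\le1/2$. Then (10) and stationarity give, for all $k$,
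$$[f_k]_L\le\bar f:=\beta\gamma P\varphi+8He^{-3L}.$$

*Step 3: the feedback response $b$.* Write $b=\sum_{j<N,y}\kappa_{jy}u_{jy}$ with $\kappa_{jy}=\alpha d(y)f_{N-1-j}(y)\ge0$. Then $\sum\kappa_{jy}\le8\alpha HN$. Put
$$\psi(t)=(t+1/N)\ln(1+Nt)-t.$$
This function is admissible in Lemma 4.2, with $\psi''(t)=1/(t+1/N)$ and $\psi(1)\le CL$. Taylor's formula gives
$$J_\psi u(s)\ge\frac12\sum_a\pi^*(a|s)\frac{(u(s,a)-\Pi u(s))^2}{u(s,a)+\Pi u(s)+1/N}.$$
By the Cauchy–Schwarz inequality,
$$(b(s,a)-\Pi b(s))^2\le\big(b(s,a)+\Pi b(s)+8\alpha H\big)\sum_{j,y}\kappa_{jy}\frac{(u_{jy}(s,a)-\Pi u_{jy}(s))^2}{u_{jy}(s,a)+\Pi u_{jy}(s)+1/N}.$$
On $\Omega_0$, the first factor is at most $3\varepsilon_0$. Averaging over $a$ gives
$$\Gamma b\le6\varepsilon_0\sum_{j,y}\kappa_{jy}J_\psi u_{jy}+64H^4\,\mathbb I_{\Omega_0^c}.$$
The vectors $u_{jy}$ are deterministic. Minkowski's inequality and Lemma 4.2 therefore yield
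$$\gamma RP[\Gamma b]_L\le6\varepsilon_0\psi(1)R\bar f+64H^5e^{-3L}\le C\beta\eta L^2\,\Phi+C\eta^2,\tag{14}$$
where we used $\eta L^2\le1$ and $e^{-3L}\le\alpha/H^3$.

*Step 4: closing the loop.* Since $\Gamma\Delta_N\le3(\alpha^2+\Gamma g+\Gamma b)$, (13) and (14) imply
$$\Phi\le CL\eta^2+C\beta\eta L^2\,\Phi.$$
For small $c_1$, this gives $\Phi\le CL\eta^2$.

Finally, $G=I+\gamma\Pi RP$. By (11),
$$[(G\,\Gamma\Delta_N)(s)]_L\le[\|\Delta_N\|^2]_L+\Phi\le CL\eta^2.$$
The maximum over $s$ costs a factor $n^{1/L}\le e$. ∎

### C. Policy Loss

We decrease $c_1$ once more if necessary.

**Theorem 4.1.** If $\beta\eta L^2\le c_1$ and $k\ge k_0$, then
$$\mathbb E\,\ell(Q_k)\le CL\,\beta\eta^2=CL\,\frac{\alpha\beta}{(1-\gamma)^2}.$$

*Proof.* Let $Z=\mathcal N(\Delta_k)$ and $Z'=\mathcal N(Q_k-Q_k^\infty)$. Lemma 4.1 and the bound $\ell\le3H$ give
$$\ell(Q_k)\le24\beta Z^2+3Z'+3H\,\mathbb I_{\{\beta Z>1/8\}}+3H\,\mathbb I_{\{\beta Z'>1/8\}}.$$
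Proposition 4.1 bounds the mean of the first term. By Lemma 2.1, $\mathbb EZ'\le\alpha^2$, so the terms containing $Z'$ contribute at most $(3+24H\beta)\alpha^2\le C\beta\eta^2$.

For the remaining term, Proposition 4.1 gives $\mathbb P(\beta Z>1/8)\le\xi^L$ with $\xi=CL\beta^2\eta^2$. For small $c_1$, we have $\xi\le1/e$. Since $\alpha\beta\le1$,
$$3H\xi^L\le3H\xi e^{1-L}\le3\alpha\xi\le CL\beta\eta^2.\qquad∎$$

The loss is linear in the step size and the settling time is of order $H/(\alpha d_{\min})$, both up to logarithms. Together these produce the rate $\beta H^3/(d_{\min}\varepsilon)$.

## V. FINITE-TIME ANALYSIS AT ARBITRARY TEMPERATURE

When $\beta\eta$ is large, the policy need not be close to $\pi^*$, and we no longer linearize at $Q^*$. We instead linearize along the realized trajectory.

### A. Switching System for the Sensitivities

Define the nonnegative random matrices $\hat A_i$ by
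$$\hat A_iu=u+\alpha\big(\gamma(\Pi^{\pi_{Q_i}}u)(s_i')-u(x_i)\big)\mathbf 1_{x_i}.$$
Fix $k$ and $\bar x\in\mathcal X$, and put $\omega_i^T=\mathbf 1_{\bar x}^T\hat A_{k-1}\cdots\hat A_{i+1}$. The entries of $\omega_i$ lie in $[0,1]$. If $u_{i+1}\ge\hat A_iu_i+y_i$ and $u_0\ge0$, then
$$u_k(\bar x)\ge\sum_{i<k}\omega_i^Ty_i.\tag{15}$$

**Proposition 5.1.** If $\alpha HL\le1$, then $\mathrm{Var}\,Q_k(\bar x)\le C\eta^2$ for all $k\le k_0$ and all $Q_0\in\mathcal B$.

*Proof.* Let $Z=Q_k(\bar x)$. Replace the $i$th sample by an independent copy, with pair $\tilde x_i$ and temporal difference $\tilde\delta_i$, and call the resulting output $Z_i$. Applying (2) at each later step gives
$$Z-Z_i\le\alpha\big(\omega_i(x_i)\delta_i-\omega_i(\tilde x_i)\tilde\delta_i\big).$$
The Efron–Stein inequality [18] states that $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)_+^2$. The vector $\omega_i$ does not depend on the copy, and $\omega_i^2\le\omega_i$. Hence
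$$\mathrm{Var}\,Z\le2\alpha\,\mathbb E(S+S'),\qquad S=\sum_i\alpha\omega_i(x_i)\delta_i^2,\quad S'=\sum_i\alpha\omega_i^TDv_i.$$

To bound $S$, let $F_i=3H-Q_i$ and $W_i=48H^2-F_i^2\ge0$. We have
$$F_{i+1}(x_i)^2=(1-\alpha)F_i(x_i)^2+\alpha(3H-Y_{Q_i})^2-\alpha(1-\alpha)\delta_i^2.$$
By (5), $W_{i+1}\ge\hat A_iW_i+\alpha(1-\alpha)\delta_i^2\mathbf 1_{x_i}$. As $\alpha\le1/2$, (15) gives $S\le96H^2$ on every sample path. Taking $u_i\equiv1$ in (15) also gives $\sum_i\alpha\omega_i(x_i)\le H$.

To bound $S'$, put
$$y_i=\alpha(Dv_i-2\delta_i^2\mathbf 1_{x_i}),\qquad U^*=\max_{x,\ 0\le j\le i\le k}\ \sum_{l=j}^{i-1}y_l(x)\ge0.$$
Define $U_0=0$ and $U_{i+1}=U_i-\alpha U_i(x_i)\mathbf 1_{x_i}+y_i$. Since $U_{i+1}\le(U_i)_++y_i$, we have $U_i\le U^*$ for $i\le k$. Therefore $U_{i+1}\ge\hat A_iU_i+y_i-\alpha\gamma U^*\mathbf 1_{x_i}$, and (15) yields
$$S'-2S=\sum_i\omega_i^Ty_i\le(1+\gamma H)U^*=HU^*.$$

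The variable $z=\delta_l^2\,\mathbb I_{\{x_l=x\}}/(16H^2)$ lies in $[0,1]$, so $\mathbb E[e^{-z}\mid\mathcal F_l]\le e^{-\mathbb E[z\mid\mathcal F_l]/2}$. Equivalently, $e^{y_l(x)/(32\alpha H^2)}$ has conditional mean at most one. It follows that
$$\mathbb EU^*\le32\alpha H^2\ln\big(n(k+1)^2\big)\le C\alpha H^2L.$$
Altogether, $\mathrm{Var}\,Z\le C\alpha H^2(1+\alpha HL)$. ∎

### B. Fluctuations and Policy Loss

**Theorem 5.1.** Let $\beta\in[\ln m,\infty]$.

1. If $\alpha HL\le1$, then $\mathbb E\|Q_k-\mathbb EQ_k\|\le C\eta L$ for all $k\ge0$.
2. For every $\alpha$ and all $k\ge k_0$, we have $\mathbb E\,\ell(Q_k)\le CH\eta L$.

*Proof.* For $k\le k_0$, we apply the John–Nirenberg stopping argument to $M_i=\mathbb E[Q_k(\bar x)\mid\mathcal F_i]$. The updates are nonexpansive, so the increments of $M$ are at most $8\alpha H\le8\eta$.

Proposition 5.1 applies to the run restarted from $Q_i$. By Kolmogorov's maximal inequality, there is $a=C\eta$ such that, from any stopping time, $M$ moves a distance $a$ with conditional probability at most $1/2$. A total displacement of $j(a+8\eta)$ requires $j$ successive such moves, so its probability is at most $2^{-j}$. A union bound over $\bar x$ proves the first claim for $k\le k_0$. Lemma 2.1 transfers it to the steady state, and from there to $k>k_0$.

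If $\alpha HL>1$, then $\eta L>1$ and the second claim is trivial. Otherwise, stationarity gives $\bar Q:=\mathbb EQ_k^\infty=\mathbb E\,TQ_k^\infty$. Hence $\|\bar Q-T\bar Q\|\le\mathbb E\|Q_k^\infty-\bar Q\|\le C\eta L$. Since $I-T$ is $2$-Lipschitz, $\mathbb E\|Q_k-TQ_k\|\le C\eta L$ for $k\ge k_0$.

Finally, the evaluation operator of $\pi_Q$ agrees with $T$ at $Q$. Thus both $Q^*$ and the Q-function of $\pi_Q$ lie within $H\|Q-TQ\|$ of $Q$, which gives $\ell(Q)\le2H\|Q-TQ\|$. ∎

## VI. LOWER BOUNDS AND SAMPLE COMPLEXITY

Small examples show that the preceding estimates are sharp. The two propositions below are proved in the Appendix.

**Proposition 6.1.** Let $m=2$, $|\mathcal S|\ge4$, and let $d$ be uniform. For all $\alpha,\beta,\gamma$ in Assumption 2.1, each of the following holds for some MDP.

1. $\mathbb E\Delta_k=0$, $\ \mathbb E\|\Delta_k\|\ge c\eta$, and $\mathbb E\,\ell(Q_k^\infty)\ge c\min\{\beta\eta^2,1/\beta\}$.
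2. If $\beta\eta\ge16\ln(100H)$, then $\mathbb E\,\ell(Q_k^\infty)\ge cH\min\{\eta,1\}$.
3. $\|\mathbb E\Delta_k\|\ge c\min\{\mu,H\}$.
4. For some $Q_0\in\mathcal B$ and all $k\le nH/(48\alpha)$, both $\mathbb E\,\ell(Q_k)$ and $\mathbb E\|Q_k-Q^*\|$ exceed $H/7$.

Let $\eta\le1$. Up to logarithms, the worst-case steady-state loss is $\beta\eta^2$ when the temperature $1/\beta$ is above $\eta$, and $H\eta$ when it is below. The loss thus rises from about $\eta$ to about $H\eta$ while the temperature changes by only a polylogarithmic factor.

The example behind the jump has a costly self-loop that noise occasionally makes look attractive. A warm policy soon leaves the loop, whereas a cold policy stays for the whole horizon.

The minimax rates are due to [9] and [12]. We record them for the present sampling model. Here and below, $c_0$ is a small absolute constant.

**Proposition 6.2.** In the setting of Proposition 6.1, let $0<\varepsilon\le c_0H$. Any algorithm with expected policy loss at most $\varepsilon$ on every MDP needs $cnH^3/(\varepsilon\max\{\varepsilon,1/\beta\})$ samples. Any estimator of $Q^*$ with expected error at most $\varepsilon$ on every MDP needs $cnH^3/\varepsilon^2$ samples.

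Fix $\mathcal S,\mathcal A,\gamma,\beta$ and $d$. Let $K_\pi(\varepsilon)$ be the least $k$ for which some step size gives $\mathbb E\,\ell(Q_k)\le\varepsilon$ for every MDP and every $Q_0\in\mathcal B$. Define $K_Q(\varepsilon)$ in the same way, using $\mathbb E\|Q_k-Q^*\|$.

**Theorem 6.1.** Let $0<\varepsilon\le c_0H$, and put
$$\Lambda=\min\{H,\max\{1,\beta\varepsilon\}\},\qquad L_0=\ln\frac{eH^2}{\varepsilon d_{\min}}.$$
Then
$$K_\pi(\varepsilon)\le CL_0^6\,\frac{\Lambda^2H^3}{d_{\min}\,\varepsilon\max\{\varepsilon,1/\beta\}},\qquad K_Q(\varepsilon)\le CL_0^6\,\frac{\Lambda H^3}{d_{\min}\,\varepsilon^2}.$$
If $m=2$, $|\mathcal S|\ge4$ and $d$ is uniform, both inequalities hold in reverse with $c/\ln^2(100H)$ in place of $CL_0^6$.

*Proof.* For the policy, put $\eta_*=\sqrt{\varepsilon\max\{\varepsilon,1/\beta\}}/\Lambda$. In the three ranges of the table, this equals $\sqrt{\varepsilon/\beta}$, $1/\beta$ and $\varepsilon/H$. For the Q-function, put $\eta_*=\varepsilon/\sqrt\Lambda$. In both cases $\eta_*\ge\varepsilon/H$, and the claimed order is $H^3/(d_{\min}\eta_*^2)$.

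For the upper bounds, choose $\alpha$ so that $\eta=c'\eta_*/L_0^2$. Then $L\le7L_0+2\ln(1/c')$, so $\eta L^2/\eta_*$ is as small as desired for a suitable absolute constant $c'$. Take $k=k_0$.

- For the policy with $\beta\varepsilon\le H$, we have $\beta\eta_*\le1$ and $\beta\eta_*^2\le\varepsilon$, and Theorem 4.1 applies.
- For the policy with $\beta\varepsilon>H$, we have $H\eta_*=\varepsilon$, and Theorem 5.1 applies.
- For the Q-function, we have $\eta_*\le\varepsilon$ and $\min\{\beta\eta_*^2,\eta_*\sqrt H\}\le\varepsilon$, and Theorem 3.1 applies.

For the lower bounds, suppose that $(\alpha,k)$ meets the guarantee. Part 4 of Proposition 6.1 gives $k>nH^3/(48\eta^2)$, so it remains to bound $\eta$. The guarantee holds for every initial table. Averaging over the stationary law shows that it also holds in the steady state.

For the Q-function, parts 1 and 3 force $\eta\le C\varepsilon$ and $\eta\le C\max\{\sqrt{\varepsilon/\beta},\varepsilon/\sqrt H\}$. Hence $\eta\le C\eta_*$.

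For the policy, if $\beta\eta\ge16\ln(100H)$, part 2 forces $\eta\le C\varepsilon/H\le C\eta_*$. Otherwise, the bound $\beta\eta<16\ln(100H)$ and part 1 give
$$\eta\le C\ln(100H)\min\{1/\beta,\sqrt{\varepsilon/\beta}\}\le C\ln(100H)\,\eta_*.\qquad∎$$

Relative to the minimax rates, soft Q-learning therefore pays a factor $\Lambda$ for the Q-function and $\Lambda^2$ for the policy. Up to logarithms, it is optimal exactly when the temperature is at least the target accuracy.

## VII. CONCLUSION

When the temperature exceeds the noise level $H\sqrt\alpha$, the last iterate of soft Q-learning yields a policy as sample-efficiently as any algorithm can in the worst case, up to logarithms. Below that level, its worst-case policy loss is that of ordinary Q-learning.

The results concern the LSE operator and i.i.d. samples. The Boltzmann operator is neither convex nor monotone, and our arguments do not cover it. The algorithm-specific lower bounds concern constant step sizes, and leave room for decreasing schedules when $\varepsilon>1/\beta$. It would also be interesting to treat a single trajectory and to describe the loss inside the polylogarithmic window around the critical temperature.

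## APPENDIX

### A. Proof of Lemma 2.1

We use a weighted polynomial Lyapunov function, as in [6]. Let $u_k$ be the entrywise distance between two runs in $\mathcal B$ driven by the same samples. Put $q=H\ln(2/d_{\min})\le HL$, so that $n\gamma^q\le1/2$. By convexity,
$$u_{k+1}(x_k)^q\le(1-\alpha)u_k(x_k)^q+\alpha\gamma^q\|u_k\|^q.$$
Hence $\Psi_k=\sum_xu_k(x)^q/d(x)$ satisfies
$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-\frac\alpha2\sum_xu_k(x)^q\le\Big(1-\frac{\alpha d_{\min}}2\Big)\Psi_k.$$
Moreover, $\|u_k\|^q\le\Psi_k$ and $\Psi_0^{1/q}\le4Hd_{\min}^{-2/q}\le4eH$. Jensen's inequality gives the stated bound for any two runs.

Apply this bound to the runs started at times $-N$ and $-N-1$. It is summable in $N$, so the runs converge almost surely, and the limit does not depend on the starting table. The limit is stationary, adapted and solves (4), so the bound applies to it as well. Finally, $11He^{-5L}\le\alpha^2/H$. ∎

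### B. Proof of Lemma 2.2

Write $3H-Y_Q=(3-r)+\gamma(3H-V_Q(s'))$. Here $0\le3-r\le4$, and (1) gives
$$0\le3H-V_Q(s')\le\min_aF(s',a)\le5H.$$
Squaring, and using $16+40H\le48H$, proves (5).

Since $F^2-(3H-TQ)^2\le10H|TQ-Q|$, we obtain
$$\sigma_Q^2\le-(I-\gamma P\Pi^\pi)F^2+48H+10H|TQ-Q|.$$
Multiplying by $R_\pi$ proves (6). ∎

### C. Proof of Lemma 3.1

The claim is trivial for $|\theta|>1/(20H)$, because both tables lie in $\mathcal B$. Otherwise, put $z=Q^\theta-TQ^\theta$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $|z|\le|\theta|\sigma^2_{Q^\theta}$.

By (6), $R_\pi\sigma_{Q^\theta}^2\le48H^2+\frac12R_\pi\sigma^2_{Q^\theta}$. Hence $R_\pi|z|\le96|\theta|H^2$ for every policy $\pi$.

Now $Q^\theta-Q^*=z+\gamma P(V_{Q^\theta}-V^*)$. Using (2) in both directions gives
$$R_{\pi^*}z\le Q^\theta-Q^*\le R_{\pi^\theta}z.\qquad∎$$

### D. Proof of Lemma 4.1

Let $\pi=\pi_Q$ and $\Delta=Q-Q^*$. Let $\chi(s)$ be the $\chi^2$-divergence of $\pi(\cdot|s)$ from $\pi^*(\cdot|s)$.

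Under $a\sim\pi^*(\cdot|s)$, the variable $t=\beta(\Delta(s,a)-\Pi\Delta(s))$ is centered and satisfies $|t|\le1$. Hence
$$\mathrm{KL}_\pi(s)\le\chi(s)=\frac{\mathrm{Var}\,e^t}{(\mathbb Ee^t)^2}\le\mathbb E(e^t-1)^2\le3\beta^2\,\Gamma\Delta(s).$$
Thus $U=G\chi$ satisfies $0\le U\le3\beta^2\mathcal N(\Delta)^2\le1/4$.

In view of (3), it suffices to prove $G_\pi\chi\le4U$. This is a discrete counterpart of the stability of BMO martingales under a change of measure [19].

Let $h(t)=t-t^2$, whose derivative lies in $[1/2,1]$ on $[0,1/4]$. Put $z=\gamma PU$, so that $\Pi z=U-\chi$. Concavity and $h(0)=0$ give $\gamma Ph(U)\le h(z)$. Also $\Pi h(z)=h(\Pi z)-\Gamma z$. By the Cauchy–Schwarz inequality,
$$(\Pi^\pi-\Pi)h(z)\le\sqrt{\chi\,\Gamma h(z)}\le\sqrt{\chi\,\Gamma z}\le\chi/4+\Gamma z.$$
Combining these three relations,
$$\gamma\Pi^\pi Ph(U)\le h(U-\chi)+\chi/4\le h(U)-\chi/4.$$
Multiplying by $G_\pi$ gives $G_\pi\chi\le4h(U)\le4U$. ∎

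### E. Proof of Lemma 4.2

The entry $(Au)(x)$ is a convex combination of $u(x)$, the numbers $\Pi u(s')$, and $0$. Therefore
$$\psi(Au)\le(I-\alpha D)\psi(u)+\alpha\gamma DP\,\psi(\Pi u)=A\psi(u)-\alpha\gamma DP\,J_\psi u.$$
The matrix $B=\sum_{j\ge0}A^j$ satisfies $0\le BA\le B$ and $B\alpha D=R$. Multiplying by $B$ gives
$$\gamma RP\,J_\psi u\le B\psi(u)-B\psi(Au).$$
Take $u=u_{jy}$ and sum over $j$. The right side telescopes to at most
$$\psi(1)B\mathbf 1_y=\frac{\psi(1)}{\alpha d(y)}R\mathbf 1_y.$$
Multiply by $\alpha d(y)f(y)$ and sum over $y$. ∎

### F. Proof of Proposition 6.1

All four examples have one decision state $s$ and absorbing states $s_+,s_0,s_-$, in which both actions pay $1,0,-1$ respectively. Any further states are absorbing with reward zero. Rewards at $s$ are zero unless stated otherwise.

A run started from $Q^*$ never changes the entries of absorbing states, so these entries are exact in the steady state. Put $q=\gamma V^*(s_0)=\gamma H\ln2/\beta$. Then $\gamma V^*(s_\pm)=q\pm\gamma H$.

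*Part 1.* Action 1 leads to $s_+$ or $s_-$ with equal probability, and action 2 leads to $s_0$. Both have optimal value $q$. In the steady state the second entry is exact, while $X=Q_k^\infty(s,1)-q$ has the law of
$$\gamma H\alpha\sum_{j\ge0}(1-\alpha)^j\xi_j$$
for independent symmetric signs $\xi_j$. Thus $\mathbb EX=0$, $\mathbb EX^2\ge\eta^2/8$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X|\ge\eta/4)\ge1/12$.

For finite $\beta$, (3) and Pinsker's inequality give $\ell\ge\tanh^2(\beta X/2)/(2\beta)$, which proves the policy bound. For $\beta=\infty$, that bound is trivial.

*Part 2.* We use a costly self-loop, as in the classical examples for greedy policies [20]. Keep action 1. Let action 2 return to $s$ with reward $(1-\gamma)q-\kappa\in[-1,1]$, where $\kappa=\min\{\eta/16,1\}$.

Put $Y=Q_k^\infty(s,2)-q$. By (1), the target in each update of $Y$ is at least $\gamma X-\kappa$. Hence $Y\ge Y^\circ-\kappa$, where $Y^\circ$ is the stationary process updated at the same times by
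$$Y^\circ\leftarrow(1-\alpha)Y^\circ+\alpha\gamma X.$$
The two entries are sampled equally often, so stationarity of $XY^\circ$ gives $\mathbb EXY^\circ=\gamma\mathbb EX^2/2$. Stationarity and convexity give $\mathbb E(Y^\circ)^4\le\mathbb EX^4$.

Let $W=Y^\circ-X$. Then $|\mathbb EWX|\ge\mathbb EX^2/2$, and so
$$\mathbb EW^2\ge\tfrac14\mathbb EX^2\ge\eta^2/32,\qquad \mathbb EW^4\le16\,\mathbb EX^4\le768(\mathbb EW^2)^2.$$
Flipping all signs shows that $W$ is symmetric. The Paley–Zygmund inequality now gives $\mathbb P(W\ge\eta/8)\ge c$.

On this event $Y-X\ge\eta/16$. The policy therefore takes action 1 with probability $p\le e^{-\beta\eta/16}\le1/(100H)$. Its entropy at $s$ satisfies $\mathrm{Ent}(p)\le(\ln2)/4\le\beta\kappa/4$. Consequently,
$$V^\pi(s)-q=\frac{-(1-p)\kappa+\mathrm{Ent}(p)/\beta}{1-\gamma(1-p)}\le-\frac{H\kappa}4.$$
Since $V^*(s)\ge q$, the claim follows.

*Part 3.* As in [8], we use two identical actions. Each returns to $s$ with probability $\gamma$, and otherwise leads to $s_+$ or $s_-$ with equal probability. Let $W=Q_k^\infty(s,1)-Q_k^\infty(s,2)$ and
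$$\nu(w)=\beta^{-1}\ln\cosh(\beta w/2)\ge c\min\{\beta w^2,|w|\},\tag{16}$$
with $\nu(w)=|w|/2$ for $\beta=\infty$.

By symmetry, the two entries have a common bias $b$. Stationarity gives $b=\gamma^2(b+\mathbb E\nu(W))$, so $b\ge H\,\mathbb E\nu(W)/8$.

Given that state $s$ is sampled, the increment $I$ of $W$ has conditional mean $-\alpha W/2$. The two exits produce increments that differ by $2\alpha\gamma H$. Thus $|I|\ge\alpha H/2$ with conditional probability at least $1/(2H)$.

Put $t=\max\{1/\beta,\sqrt{\alpha H},\alpha H\}$ and $\psi(w)=\sqrt{w^2+t^2}$. This function is convex, with $\psi''\ge1/(12t)$ on $[-2t,2t]$. From $\mathbb E\psi(W+I)=\mathbb E\psi(W)$, we get
$$\frac\alpha2\,\mathbb E\frac{W^2}{\psi(W)}=\mathbb E\big[\psi(W+I)-\psi(W)-\psi'(W)I\big]\ge\frac1{2H}\cdot\frac{\alpha^2H^2}{96t}\,\mathbb P(|W|\le t).$$
On $\{|W|>t\}$, we also have $W^2/\psi(W)\ge t/2\ge\alpha H/(2t)$. One of these two events has probability at least $1/2$, so $\mathbb E[W^2/\psi(W)]\ge c\alpha H/t$.

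Since $\beta t\ge1$, (16) gives $\nu(w)\ge cw^2/\psi(w)$. Therefore
$$b\ge c\alpha H^2/t=c\min\{\beta\eta^2,\eta\sqrt H,H\}.$$

*Part 4.* Let action 1 lead to $s_+$ and action 2 to $s_-$. Initialize the three entries $(s,1),(s_+,\cdot)$ at $-H$, and the three entries $(s,2),(s_-,\cdot)$ at $H$.

An update in the first group raises its maximum by at most $4\alpha$. An update in the second group lowers its minimum by at most $4\alpha$. For $k\le nH/(48\alpha)$, the expected total movement is at most $24\alpha k/n\le H/2$. With probability at least $1/2$, it is therefore at most $H$.

On this event, $Q_k(s_+,\cdot)\le0$ while $Q^*(s_+,\cdot)\ge H$. Also $Q_k(s,2)-Q_k(s,1)\ge H$, so action 2 has probability at least $4/5$. Since $Q^*(s,1)-Q^*(s,2)=2\gamma H\ge H$, the loss is at least $4H/5-1\ge3H/10$. ∎

### G. Proof of Proposition 6.2

We adapt the two-point construction of [9]. At $s$, action $i$ pays zero and leads to $s_i$, for $i=1,2$. At $s_i$, both actions pay one and remain there with probability $p_i$. Otherwise they lead to an absorbing state with reward zero. Then
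$$V^*(s_i)=\frac1{1-\gamma p_i}+\frac{H\ln2}\beta.$$

For $0<w\le H/50$, let $p_2=\gamma$ and $p_1=\gamma\pm25w/H^2$. The gap $Q^*(s,1)-Q^*(s,2)$ is at least $w$ in one model and at most $-w$ in the other.

The KL divergence between the two laws of $k$ samples is at most $Ckw^2/(nH^3)$. If $k\le cnH^3/w^2$, Pinsker's inequality shows that every test between the models errs with probability at least $1/4$ under one of them.

An estimate of $Q^*$ that misses the sign of the gap has error at least $w/2$. A policy that gives the better action probability at most $1/2$ loses at least $\nu(w)$, with $\nu$ as in (16). Take $w=C\varepsilon$ for the Q-function and $w=C\max\{\varepsilon,\sqrt{\varepsilon/\beta}\}$ for the policy. Both choices satisfy $w\le H/50$ when $c_0$ is small enough. ∎
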